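# The Exact Trade-off Between Safety and Efficiency in Active Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Two classifiers are to be compared on a fixed number of labels. Sampling uniformly from the $m$ instances on which they disagree gives the best possible worst-case error exponent. An oracle that knows the label distribution can choose a far more efficient allocation. We determine how much of both advantages one adaptive procedure can have. Suppose a procedure must keep a fraction $\rho$ of the exponent of disagreement sampling on every label distribution. Then the largest fraction of the oracle's efficiency that it can secure in all close comparisons is

$$1-\rho+\frac{\rho}{2\log_2 m}+o\Big(\frac1{\log m}\Big).$$

In particular, one can come within a factor of about $2\log_2 m$ of the oracle without giving up any of the guarantee, and no closer. We also prove that a procedure which is never worse than *stratified* sampling saves at most half of its labels, and that this constant is attained.

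## 1 Introduction

A deployed classifier is to be replaced if a challenger has lower risk, and the decision has to rest on a limited number of new labels. The evaluator has two concerns. When the models are close, the labels should be placed where they separate the models best. And however misleading the first labels are, the placement should not make a wrong decision more likely than it is under a standard method.

Sawade, Landwehr, and Scheffer [12] introduced this *active comparison* problem. They derived the sampling distribution that maximizes the approximate power of an importance-weighted test. It depends on the unknown conditional $p(y|x)$, which they replace by the models' own predictions. For zero-one loss and a vanishing risk difference, it becomes uniform on the instances where the models disagree. We call this method *disagreement sampling*.

Knowledge of $p(y|x)$ is worth much more if labels are averaged per instance. One can then concentrate on the instances whose labels are uncertain, as in Neyman allocation [10]. Many methods estimate such an allocation [1, 2, 15]. The customary protection against a bad estimate is to reserve part of the budget for a default design [6]. This raises the question of whether the protection must be paid for, and at what rate.

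Our main result gives the rate, with matching bounds over all adaptive procedures. To first order, the retained fraction of the guarantee and the attained fraction of the oracle's efficiency add up to one. The second-order term is exactly $\rho/(2\log_2m)$. It decides the case in which the guarantee must be kept in full: fixed allocations then reach at most $2/m$ of the oracle's efficiency, whereas our procedure reaches about $1/(2\log_2m)$. Both bounds come from one observation. A procedure that keeps the full guarantee must essentially follow the *unweighted* majority of its labels, however unevenly it has sampled them.

The closest earlier work concerns fixed-budget best-arm identification [5, 11]. Degenne [3] shows that no procedure matches the best fixed allocation on every pair of Bernoulli arms. Wang, Ariu, and Proutiere [13] show that uniform sampling of two Bernoulli arms cannot be improved anywhere without a loss elsewhere. Their problem is our case $m=2$. Imbens, Qin, and Wager [7] dominate uniform sampling of three or more Gaussian arms by eliminating candidates, which is not possible with two models. Komiyama, Tsuchiya, and Honda [9] characterize minimax exponents by a general variational problem. None of these works gives the trade-off determined here.

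Two recent papers study related tensions. Zhou, Xie, and Liu [14] show that Neyman allocation can be slow for sequential betting tests, and [16] studies the cost of trusting external advice in best-arm identification. Our change-of-measure and counting tools are standard [4, 8], and we prove the versions we use.

Section 2 defines the two criteria. Section 3 establishes the trade-off and presents the procedure that attains it. Section 4 treats the stratified baseline, and Section 5 concludes.

## 2 Problem Setting

Let $f_1,f_2$ be binary classifiers, evaluated under zero-one loss on a uniformly weighted pool. Only the instances $x=1,\dots,m$ on which they disagree affect the risk difference. As in [12], an instance can be queried repeatedly, and each query draws a fresh label from $p(y|x)$. An instance may also stand for one of $m$ strata of equal mass.

We record a *one* if the label agrees with $f_1$ and a *zero* otherwise. Let $\mu_x$ be the probability of a one at $x$. Unless stated otherwise, $\mu\in(0,1)^m$. A bar denotes the average over instances, so $f_1$ is better if $\bar\mu>\frac12$ and $f_2$ is better if $\bar\mu<\frac12$. The *gap* is $\gamma=|\bar\mu-\frac12|$, and a vector with average $\frac12$ is a *tie*. We write $\mathrm{kl}(a,b)$ for the Kullback–Leibler divergence between Bernoulli distributions. Logarithms are natural unless a base is shown.

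For each budget $n$, a procedure $\pi$ makes at most $n$ queries and selects a model. Its choices may depend on earlier labels and on internal randomness. Its *error exponent* at $\mu$ with $\gamma>0$ is

$$E_\pi(\mu)=\liminf_{n\to\infty}-\frac1n\log\Pr\nolimits_\mu(\pi\text{ selects the inferior model}).$$

Disagreement sampling draws instances independently and uniformly, and follows the majority. By Cramér's theorem, its exponent is

$$K(\mu)=\mathrm{kl}(\tfrac12,\bar\mu)=-\tfrac12\log(1-4\gamma^2).\tag{1}$$

No consistent procedure has a larger exponent when $\mu$ is constant, because the choice of instances then has no effect. Thus $K$ is the best exponent that can be promised in terms of the gap. The *guarantee* of $\pi$ is

$$\rho(\pi)=\inf_{\mu:\,\gamma>0}E_\pi(\mu)/K(\mu).$$

Now let instance $x$ receive $q_xn$ queries. The *plug-in rule* compares the average of the $m$ observed frequencies with $\frac12$. This average has variance $V(q,\mu)/n$, where

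$$V(q,\mu)=\sum_x\frac{v_x(\mu)}{m^2q_x},\qquad v_x(\mu)=\mu_x(1-\mu_x).$$

As $\mu$ approaches a tie $\lambda$, the rule's exponent is asymptotic to $\gamma^2/(2V(q,\lambda))$. The variance is minimized by the Neyman allocation $r_x(\lambda)\propto\sqrt{v_x(\lambda)}$, which we take to be uniform if all $v_x$ vanish. The minimum is $s(\lambda)^2$, where $s(\lambda)=\frac1m\sum_x\sqrt{v_x(\lambda)}$. We measure *efficiency* against this oracle:

$$\kappa(\pi)=\inf_{\text{ties }\lambda}\ \liminf_{\mu\to\lambda,\ \gamma>0}\ \frac{E_\pi(\mu)}{\gamma^2/(2s(\lambda)^2)}.$$

In close comparisons, $\pi$ therefore needs at most $1/\kappa(\pi)$ times the oracle's budget to match the decay of its error probability. The quantity to be determined is

$$\kappa^*(m,\rho)=\sup\{\kappa(\pi):\rho(\pi)\ge\rho\}.$$

The two criteria also apply to tests of the null hypothesis $\bar\mu=\frac12$ at a fixed level $\alpha<1$. For a test, $E_\pi(\mu)$ denotes the exponent of the probability of not rejecting.

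## 3 Safe Active Comparison

**Theorem 1** (Optimal Trade-off). *Let $m\ge2$ and $0<\rho\le1$, and put*

$$\sigma=\min\Big\{\frac1{30},\ \frac{\log(2-1/m)}{2(\log m+3)}\Big\}.$$

*Then*

$$\kappa^*(m,\rho)\ge1-\rho+\rho\sigma(1-\sigma).\tag{2}$$

*For every integer $j$ with $2\le j<\sqrt m$,*

$$\kappa^*(m,\rho)\le\frac{j}{j-1}\Big(1-\rho+\rho\,\frac{\log2+2/j}{2\log(m/j^2)}\Big).\tag{3}$$

*Consequently, as $m\to\infty$, uniformly in $\rho$,*

$$\kappa^*(m,\rho)=1-\rho+\frac{\rho}{2\log_2m}+o\Big(\frac1{\log m}\Big).$$

*The upper bound (3) also holds for tests.*

The asymptotic formula follows from (2) and (3) with $j=\lceil\log^2m\rceil$. Section 3.1 proves (3). Section 3.2 gives the procedure that establishes (2).

### 3.1 A Bound for All Procedures

We need three lemmas. Write $n_x$ for the number of queries at $x$, and $k_x$ for the number of ones among them.

**Lemma 2** (Change of Measure). *Let $\tau_n\le n$ be stopping times. Let the event $A_n$ be determined by the first $\tau_n$ labels and the internal randomness, and suppose that $\liminf\Pr_\lambda(A_n)>0$. Then there are a vector $q\ge0$ with $\sum_xq_x\le1$ and a subsequence of budgets along which, for every $\mu$,*

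$$\Pr\nolimits_\mu(A_n)\ge\exp\Big(-n\sum_xq_x\,\mathrm{kl}(\lambda_x,\mu_x)-o(n)\Big).$$

*Moreover, $(q_x,q_x\lambda_x)_x$ is a limit of vectors $(n_x/n,k_x/n)_x$ that occur on $A_n$ at time $\tau_n$.*

*Proof.* Under $\lambda$, the process $k_x-\lambda_xn_x$ is a martingale, and its variance at $\tau_n$ is at most $n/4$. With probability tending to one, its absolute value at $\tau_n$ is therefore at most $n^{2/3}$ for all $x$. There are at most $(n+1)^{2m}$ count vectors. So for some $c>0$ and all large $n$, one vector that satisfies these bounds occurs together with $A_n$ with $\lambda$-probability at least $c(n+1)^{-2m}$.

Pass to a subsequence along which this vector satisfies $n_x/n\to q_x$. On the chosen event, the log-likelihood ratio of $\mu$ to $\lambda$ is

$$\sum_x\Big(k_x\log\frac{\mu_x}{\lambda_x}+(n_x-k_x)\log\frac{1-\mu_x}{1-\lambda_x}\Big)=-n\sum_xq_x\mathrm{kl}(\lambda_x,\mu_x)+o(n).\qquad\square$$

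Call a sequence of events *negligible* if, for every $\mu\in(0,1)^m$ and every $C$, its probability is eventually below $e^{-Cn}$. The next lemma shows that a procedure with large exponents must collect a minimum number of labels in favor of the model it selects.

**Lemma 3** (Required Evidence). *Let $S$ be a nonempty set of instances. For $0<u<\frac12$, let $\nu^u$ equal $u$ on $S$ and $\frac12$ elsewhere. Suppose that $E_\pi(\nu^u)\ge b\log(1/u)-C_0$ for all such $u$. Then for each $\varepsilon>0$, the event*

$$B_n=\{\pi\text{ selects }f_1\text{ and has seen at most }(b-\varepsilon)n\text{ ones on }S\}$$

*is negligible. The statement remains true with the models, and ones and zeros, interchanged.*

*Proof.* Under $\nu^u$, a one on $S$ has probability $u$, and any other observation has probability at least $\frac12$. Hence $\Pr_{\nu^u}(B_n)\ge u^{(b-\varepsilon)n}2^{-n}\Pr_\mu(B_n)$. Selecting $f_1$ is an error under $\nu^u$, so $\Pr_{\nu^u}(B_n)\le u^{bn}e^{C_0n+o(n)}$. It follows that $\Pr_\mu(B_n)\le(2e^{C_0}u^\varepsilon)^ne^{o(n)}$, and $u$ can be arbitrarily small. □

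If $\rho(\pi)\ge\rho$, then (1) shows that both versions of the lemma apply to the set of all instances with $b=\rho/2$. For $\rho=1$, the procedure must therefore follow the unweighted majority whenever the margin is linear in $n$. In general, once the procedure has seen too many ones it can no longer select $f_2$, and further labels are useless.

**Lemma 4** (Effective Allocation). *Let $\pi$ be a selection procedure or a test with $\rho(\pi)\ge\rho>0$, and let $\lambda$ be a tie. There is a vector $q\ge0$ such that*

$$\sum_xq_x\le1,\qquad\sum_xq_x\lambda_x\le1-\frac\rho2,\qquad E_\pi(\mu)\le\sum_xq_x\mathrm{kl}(\lambda_x,\mu_x)\ \text{ whenever }\bar\mu<\tfrac12 .$$

*Proof.* First let $\pi$ be a selection procedure. Fix $\varepsilon>0$ and $\lambda'$ with $\bar\lambda'>\frac12$. Let $\tau_n$ be the first time the number of ones exceeds $(1-\rho/2+\varepsilon)n$, or the end of the run if this never happens. Let $A_n$ be the event that this threshold is exceeded or that $\pi$ selects $f_1$. This event is determined at time $\tau_n$, and $\Pr_{\lambda'}(A_n)\to1$.

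Lemma 2 gives a vector $q$ with $\sum_xq_x\lambda'_x\le1-\rho/2+\varepsilon$. If $A_n$ occurs and $\pi$ selects $f_2$, it does so with fewer than $(\rho/2-\varepsilon)n$ zeros. This is negligible by Lemma 3. For $\bar\mu<\frac12$, the error probability is thus at least $\Pr_\mu(A_n)$ minus a negligible term. Hence $E_\pi(\mu)\le\sum_xq_x\mathrm{kl}(\lambda'_x,\mu_x)$. Let $\lambda'\to\lambda$ and $\varepsilon\to0$, and take a limit point of the vectors $q$.

For a test, apply Lemma 2 under $\lambda$ to the event of not rejecting. This gives the bound on $E_\pi(\mu)$ for alternatives on both sides. Take $\mu\equiv1-u$, use $E_\pi\ge\rho K$, divide by $\log(1/u)$, and let $u\to0$. The result is $\sum_xq_x(1-\lambda_x)\ge\rho/2$, which implies the second inequality. □

*Proof of (3).* Choose disjoint sets of instances $T$ and $U$ with $|T|=j$ and $|U|=\lfloor m/2\rfloor+1-j$. Let $\lambda^0$ equal $1$ on $U$, $a$ on $T$, and $0$ elsewhere, where $|U|+ja=m/2$. Then $1-1/j\le a<1$ and $1\le|U|\le m/2$.

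For small $\eta>0$, the vector $\lambda^\eta=(1-2\eta)\lambda^0+\eta$ is a tie in $(0,1)^m$. Let $a_\eta$ be its value on $T$. Let $q^\eta$ be the vector that Lemma 4 provides for $\lambda^\eta$, and let $q$ be a limit point of $q^\eta$ as $\eta\to0$. Write $q(T)=\sum_{x\in T}q_x$. We claim that for every $0<u<1$,

$$\kappa(\pi)\le q(T),\qquad q(U)+a\,q(T)\le1-\frac\rho2,\qquad q(U)\log\frac1u\ge\rho\,\mathrm{kl}\Big(\frac12,\frac{|U|u+ja}m\Big).\tag{4}$$

For the first inequality, lower $\lambda^\eta$ by $\delta$ on $T$. The resulting gap is $j\delta/m$, and by Lemma 4 the exponent is at most $q^\eta(T)\,\mathrm{kl}(a_\eta,a_\eta-\delta)$. Letting $\delta\to0$ gives

$$\kappa(\pi)\le q^\eta(T)\,\frac{m^2s(\lambda^\eta)^2}{j^2a_\eta(1-a_\eta)}.$$

The fraction tends to one as $\eta\to0$. The second inequality is the limit of the second inequality in Lemma 4.

For the third, Lemma 4 gives $\rho K(\mu)\le\sum_xq_x\mathrm{kl}(\lambda^0_x,\mu_x)$ in the limit, whenever $\bar\mu<\frac12$. Let $\mu$ equal $u$ on $U$ and $a$ on $T$, and let it tend to zero elsewhere.

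Now choose $u=j^2/m$. Then $4(|U|u+ja)/m\le2u(1+2/j)$. Since $\mathrm{kl}(\frac12,y)\ge\frac12\log\frac1{4y}$, the third inequality yields

$$q(U)\ge\frac\rho2\Big(1-\frac{\log2+2/j}{\log(m/j^2)}\Big).$$

Substituting this into the second inequality and using $a\ge1-1/j$ proves (3). □

Three consequences of this argument help to interpret the theorem.

- For $m\ge4$, full efficiency is incompatible with any positive guarantee. The construction with $j=2$ gives $q(U)>0$, and $\kappa(\pi)\le1-q(U)$.
- For $m\ge4$, a fixed allocation with the plug-in rule has efficiency at most $2/m$. To see this, let $T$ consist of its two least queried instances.
- The exact trade-off uses distributions under which one model wins almost all disagreements, but a loss remains without them. Suppose the guarantee is demanded only for $0.2\le\bar\mu\le0.8$. Lemma 2, applied to the whole run, still gives the first inequality of (4) and the third with $u=0.4$. With $j=2$, we obtain $\kappa(\pi)\le1-0.24\rho$ for large $m$.

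### 3.2 A Procedure That Attains the Bound

Algorithm 1 begins with a balanced sample. If that sample is close to a tie and almost deterministic at most instances, it is strong evidence that the gap is small. The algorithm then uses part of the reserved budget for Neyman allocation.

In that case the final decision is an unweighted vote. To let the refined estimate prevail, line 6 queries an instance that is expected to support the favored model. This succeeds if the first sample was representative. If the other model is much better, it succeeds rarely enough to preserve the guarantee.

---

**Algorithm 1** Safe Active Comparison

---

**input** Budget $n$ and guarantee $\rho$. Set $N=\rho n$, $\sigma$ as in Theorem 1, and $\zeta=\sigma^2/(100m)$.

1. Query each instance $(1-2\sigma)N/m$ times. Let $\hat\lambda$ be the vector of frequencies.
2. **if** the average of $\hat\lambda$ differs from $\frac12$ by more than $\zeta$, or $s(\hat\lambda)>\sigma$, **then**
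3. &emsp;Bring each instance up to $N/m$ queries. Distribute $n-N$ further queries in proportion to $r(\hat\lambda)$. **return** the choice of the plug-in rule.
4. **else** (*voting branch*)
5. &emsp;Distribute $n-N+(1-\sigma)\sigma N$ queries in proportion to $r(\hat\lambda)$. Let $g$ be the choice of the plug-in rule on all labels so far.
6. &emsp;Make $(1+\sigma)\sigma N$ queries at an instance with largest $\hat\lambda_x$ if $g=f_1$, and with smallest $\hat\lambda_x$ if $g=f_2$.
7. &emsp;**return** the model supported by the majority of $N$ votes: the labels of line 1, the first $(1-\sigma)\sigma N$ labels of line 5, and the labels of line 6.

---

Rounding changes each count by a bounded amount and does not affect exponents, so we suppress it. In the analysis, an exact draw in a decision rule counts as an error.

**Lemma 5** (Deviation Bounds).

*(a) At any fixed time, a given count vector with frequencies $\hat\mu_x=k_x/n_x$ has probability at most $\exp(-\sum_xn_x\mathrm{kl}(\hat\mu_x,\mu_x))$ under $\mu$.*

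*(b) Let $q>0$ and $\lambda\in[0,1]^m$, and suppose that $|\bar\lambda-\bar\mu|\ge d$. With $V$ equal to either $V(q,\lambda)$ or $V(q,\mu)$,*

$$\sum_xq_x\mathrm{kl}(\lambda_x,\mu_x)\ge\frac{d^2}{2\big(V+d/(m\min_xq_x)\big)}.$$

*Proof.* (a) The stated bound is the ratio of the probabilities of the count vector under $\mu$ and under $\hat\mu$.

(b) Put $d_x=|\lambda_x-\mu_x|$. Between $\lambda_x$ and $\mu_x$ we have $y(1-y)\le v_x+d_x$, with $v_x$ evaluated at either endpoint. Hence

$$\mathrm{kl}(\lambda_x,\mu_x)=\int_{\lambda_x}^{\mu_x}\frac{y-\lambda_x}{y(1-y)}\,dy\ge\frac{d_x^2}{2(v_x+d_x)}.$$

The Cauchy–Schwarz inequality gives the claim with $d$ replaced by $\frac1m\sum_xd_x\ge d$. The bound is increasing in $d$. □

There are only polynomially many count vectors, so a union bound over them in (a) does not change an exponent.

Let $G$ be the event that $|\hat\lambda_x-\mu_x|\le\sigma/10$ for all $x$ and that, if line 6 is executed, the frequency observed there is within $\sigma/10$ of its mean. By Hoeffding's inequality,

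$$\Pr\nolimits_\mu(G^c)\le(2m+2)e^{-c_0N},\qquad c_0=\sigma^3/(100m).\tag{5}$$

**Lemma 6** (Outcome of the Vote). *On $G$, the voting branch returns $g$.*

*Proof.* By symmetry, let $g=f_1$. Put $M=\max_x\hat\lambda_x$. Then $\sqrt{v_x(\hat\lambda)}\ge\hat\lambda_x\sqrt{1-M}$. Averaging over $x$ gives $\sigma\ge\frac13\sqrt{1-M}$, so $M\ge1-9\sigma^2\ge1-0.3\sigma$. On $G$, the frequency of ones in line 6 is therefore at least $1-\sigma/2$. The share of votes for $f_1$ is at least

$$(1-2\sigma)(\tfrac12-\zeta)+(1+\sigma)\sigma(1-\tfrac\sigma2)\ge\tfrac12-\zeta+\tfrac{\sigma^2}3>\tfrac12.\qquad\square$$

**Lemma 7** (Guarantee). *Algorithm 1 has exponent at least $\rho K(\mu)$ at every $\mu$ with $\gamma>0$.*

*Proof.* We measure exponents in units of $N$ and show that they are at least $K=K(\mu)$. By symmetry, let $\bar\mu=\frac12-\gamma$.

An error in line 3 requires the average frequency to be at least $\frac12$. Since $n_x\ge N/m$, convexity of $\mathrm{kl}$ gives $\sum_xn_x\mathrm{kl}(\hat\mu_x,\mu_x)\ge NK$. Lemma 5(a) settles this branch.

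For the voting branch we distinguish three ranges of the gap. In this branch $\bar v(\hat\lambda)\le s(\hat\lambda)/2\le\sigma/2$. For uniform $q$ we have $V=\bar v$. For $\gamma\le0.15$, equation (1) gives $K\le2.2\gamma^2$.

*Case 1: $\gamma\le20\zeta$.* Here $K\le c_0$, so (5) covers $G^c$. The voting branch can occur on $G$ only if $\bar v(\mu)\le\sigma/2+\sigma/10\le0.02$. By Lemma 6, an error then requires $g$ to be wrong. Since $n_x\ge(1-2\sigma)N/m$, Lemma 5 bounds the exponent of this event below by

$$\frac{(1-2\sigma)\gamma^2}{2(0.02+\gamma)}\ge2.7\gamma^2\ge K.$$

*Case 2: $20\zeta<\gamma\le0.15$.* Entering the branch requires the average of $\hat\lambda$ to exceed $\bar\mu$ by at least $0.95\gamma$. By Lemma 5, with the variance evaluated at $\hat\lambda$, this has exponent at least

$$\frac{(1-2\sigma)(0.95\gamma)^2}{\sigma+1.9\gamma}\ge2.6\gamma^2\ge K.$$

*Case 3: $\gamma>0.15$.* Put $L=\log\frac1{2\bar\mu}$, so that

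$$L>\log\tfrac{10}7,\qquad K=\tfrac L2-\tfrac12\log(2-e^{-L}).$$

Fix a value $\lambda$ of $\hat\lambda$ that leads to the voting branch. The log-sum inequality and the bound $y\log(1/y)\le\sqrt{y(1-y)}$ on $[0,1]$ give

$$\frac1m\sum_x\mathrm{kl}(\lambda_x,\mu_x)\ge\bar\lambda\log\frac{\bar\lambda}{\bar\mu}+\frac1m\sum_x(1-\lambda_x)\log(1-\lambda_x)\ge\bar\lambda L-\zeta-\sigma .$$

The last step also uses $\bar\lambda\log(2\bar\lambda)\ge\bar\lambda-\frac12\ge-\zeta$.

Line 1 supplies $(\frac12-\beta)N$ ones, where $\beta=\frac12-(1-2\sigma)\bar\lambda$ lies in $(0,\sigma+\zeta]$. By Lemma 5(a), the value $\lambda$ has exponent at least $(\frac12-\beta)L-\zeta-\sigma$.

An error requires at least $\beta N$ ones among the remaining $2\sigma N$ votes. Wherever such a vote is taken, its conditional probability of being a one is at most $\min\{1,m\bar\mu\}\le e^{-(L-\log m)_+}$. A union bound over the positions of the ones bounds the conditional error probability by $2^{2\sigma N}e^{-\beta N(L-\log m)_+}$. The total exponent is thus at least

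$$\frac L2-\beta\min\{L,\log m\}-\zeta-\sigma-2\sigma\log2\ \ge\ \frac L2-\sigma\big(\min\{L,\log m\}+3\big),$$

where we used $\zeta(1+\log m)\le\sigma/2$. It remains to check that

$$\sigma\big(\min\{L,\log m\}+3\big)\le\tfrac12\log(2-e^{-L}).$$

For $L\ge\log m$ this follows from the definition of $\sigma$. At $L=\log\frac{10}7$, the left side is below $0.12$ and the right side is above $0.13$. Between these points the left side is linear and the right side is concave, so the inequality holds there as well. □

*Proof of (2).* By Lemma 7, it suffices to show that Algorithm 1 has efficiency at least $\kappa_0=1-\rho+\rho\sigma(1-\sigma)$.

Fix a tie $\lambda$ and $0<\delta<\zeta$. Let $G_\delta$ be the event that $G$ holds and $\|\hat\lambda-\lambda\|_\infty\le\delta$. As $\mu\to\lambda$, the exponent of its complement stays bounded away from zero by (5) and Hoeffding's inequality. The complement therefore does not affect the efficiency.

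On $G_\delta$, Lemma 6 shows that in either branch the output is the choice of the plug-in rule. Let $nq_x$ be the number of labels at $x$ that this rule uses, so that $m\min_xq_x\ge(1-2\sigma)\rho$. By Lemma 5, the limit in the definition of $\kappa$ is at least the infimum of $s(\lambda)^2/V(q,\lambda)$ over the allocations $q$ that are possible on $G_\delta$. We bound this ratio as $\delta\to0$, using $r(\hat\lambda)\to r(\lambda)$.

In the voting branch $q\ge\kappa_0\,r(\hat\lambda)$, so the ratio is at least $\kappa_0-o(1)$.

In line 3, $q_x=\rho/m+(1-\rho)r_x(\hat\lambda)$. For small $\delta$, this branch is possible on $G_\delta$ only if $s(\lambda)\ge\sigma/2$. The function

$$1/V(q,\lambda)=\min\Big\{\sum_xq_xd_x^2/v_x(\lambda):\bar d=1\Big\}$$

is concave in $q$. Together with $\bar v(\lambda)\le s(\lambda)/2$, this gives

$$\frac{s(\lambda)^2}{V(q,\lambda)}\ge\rho\,\frac{s(\lambda)^2}{\bar v(\lambda)}+1-\rho-o(1)\ge\rho\sigma+1-\rho-o(1)\ge\kappa_0-o(1).\qquad\square$$

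## 4 Comparison With Stratified Sampling

A more demanding baseline queries every instance exactly $n/m$ times and follows the majority. By Cramér's theorem [4], its exponent for $\bar\mu<\frac12$ is

$$E_{\rm str}(\mu)=\inf_{\bar\lambda>1/2}\frac1m\sum_x\mathrm{kl}(\lambda_x,\mu_x)=\sup_{0<y\le1}-\frac1m\sum_x\log M_y(\mu_x),\tag{6}$$

where $M_y(a)=a/y+(1-a)y$. The case $\bar\mu>\frac12$ is symmetric. Convexity gives $E_{\rm str}\ge K$. Insisting on this baseline limits the gain from adaptivity to a constant, for every $m$.

**Theorem 8** (Factor Two). *Let $m\ge3$, and let $\pi$ be a selection procedure with $E_\pi(\mu)\ge E_{\rm str}(\mu)$ for all $\mu$ with $\gamma>0$.*

*(a) For every $\varepsilon>0$, some procedure $\pi'$ queries each instance at most $(2/m+2\varepsilon)n+2$ times and agrees with $\pi$ outside a negligible event.*

*(b) $E_\pi(\mu)\le2E_{\rm str}(\mu)$ for all $\mu$ with $\gamma>0$.*

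*(c) For odd $m\ge9$, there is such a $\pi$ with $E_\pi=2E_{\rm str}>0$ on a one-parameter family of distributions whose labels are deterministic at all but one instance.*

By (a), the decisions of any such procedure can be reproduced from a stratified sample of about twice the size.

*Proof of (a).* Assume $\varepsilon<\frac16$, and put $B=\lfloor(\frac12-\frac1m-\varepsilon)n\rfloor$. Let $S$ contain all instances except $x$. With $y=\sqrt u$, equation (6) gives $E_{\rm str}(\nu^u)\ge(\frac12-\frac1m)\log\frac1u-\log2$.

Call a run *unsupported* if, for some $x$, it selects $f_1$ with at most $B$ ones outside $x$, or $f_2$ with at most $B$ zeros outside $x$. By Lemma 3, unsupported runs are negligible.

Let $\pi'$ follow $\pi$, but stop as soon as some instance $x$ has received $n-2B$ queries. At that time, let $A_1$ and $A_0$ count the ones and zeros outside $x$, and let $R$ be the remaining budget. Then $A_1+A_0+R=2B$. There are three cases.

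- If $A_0\ge B$, then $A_1+R\le B$. Any later selection of $f_1$ is unsupported, and $\pi'$ returns $f_2$.
- Otherwise, if $A_1\ge B$, then $\pi'$ returns $f_1$ for the symmetric reason.
- Otherwise, $\pi'$ returns either model. Consider the continuation of $\pi$ in which the labels are $B-A_1$ ones followed by $B-A_0$ zeros. This run is unsupported whatever $\pi$ queries and selects. Its conditional probability is at least $c^n$, where $c=\min_x\min\{\mu_x,1-\mu_x\}$. Hence this case is itself negligible. □

*Proof of (b).* By symmetry, let $\bar\mu<\frac12<\bar\lambda$. Apply Lemma 2 to the event that $\pi'$ selects $f_1$, whose $\lambda$-probability tends to one. The resulting vector satisfies $q_x\le2/m+2\varepsilon$. By (a),

$$E_\pi(\mu)\le(2/m+2\varepsilon)\sum_x\mathrm{kl}(\lambda_x,\mu_x).$$

Let $\varepsilon\to0$ and minimize over $\lambda$. □

*Proof of (c).* Write $m=2h+1$ and $p=1/(2h)$. Split the instances into two sets $U,W$ of size $h$ and one further instance, denoted by $0$. Query each instance in $U\cup W$ exactly $(1-p)n/m$ times. If $U$ yields only ones and $W$ only zeros, spend the remaining $2n/m$ queries on instance $0$ and follow their majority. Otherwise, complete the stratified sample and follow its majority.

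If $\mu$ equals $1$ on $U$ and $0$ on $W$, the exponent is $\frac2m\mathrm{kl}(\frac12,\mu_0)=2E_{\rm str}(\mu)$. It remains to show that $E_\pi\ge E_{\rm str}$ on $(0,1)^m$. By symmetry, let $\bar\mu<\frac12$.

An error in the second branch is also an error of stratified sampling. An error in the first branch has exponent at least $\frac1m\big(2J-(1-p)\sum_{x\in U}\log\mu_x\big)$, where $J=\mathrm{kl}(\frac12,\min\{\mu_0,\frac12\})$. By (6), we must show for all $0<y\le1$ that

$$\big[2J+\log M_y(\mu_0)\big]+\sum_{x\in W}\log M_y(\mu_x)+\sum_{x\in U}\log\frac{M_y(\mu_x)}{\mu_x^{1-p}}\ge0.\tag{7}$$

The bracket is at least $\log\frac{(1+y)^2}{4y}\ge0$. For $\mu_0\le\frac12$, this is the Cauchy–Schwarz inequality applied to $\frac{1/y}{1-\mu_0}+\frac y{\mu_0}$. For $\mu_0>\frac12$, it follows because $M_y$ is nondecreasing. Each term from $W$ is at least $\log y$.

If $y^2\ge p$, then $yM_y(a)\ge p+(1-p)a\ge a^{1-p}$. Each term from $U$ is then at least $-\log y$, and (7) follows.

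Now let $y^2<p$, and let $H$ denote binary entropy. The weighted inequality of arithmetic and geometric means gives

$$M_y(a)=y\big(1+a(y^{-2}-1)\big)\ge y\,e^{H(p)}\big(a(y^{-2}-1)\big)^{1-p}.$$

Since $2hp=1$, the left side of (7) is at least

$$\phi(y)=2\log\frac{1+y}2+h(1-p)\log(1-y^2)+hH(p).$$

This function is concave on $[0,\sqrt p]$. At $y=\sqrt p$ it equals $\log\frac{(1+y)^2}{4y}\ge0$. At $y=0$, using $p\le\frac18$,

$$\phi(0)=hH(p)-\log4\ge\tfrac12\log\tfrac1p+\tfrac{1-p}2-\log4\ge\tfrac12\log8+\tfrac7{16}-\log4>0.$$

Hence $\phi\ge0$ on the whole interval, which proves (7). □

## 5 Conclusion

We have determined what it costs to compare two classifiers without knowing the label distribution. Dividing the budget between a safe design and an estimated optimal design is optimal up to the term $\rho/(2\log_2m)$, and a final vote on suitably chosen instances attains that term. Relative to disagreement sampling, all but a logarithmic factor of the oracle's advantage is available with no loss in any error exponent. Relative to stratified sampling, the largest such gain is a factor of two.

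The results concern binary classification, with the budget growing while the number of instances or strata stays fixed. The constants in Algorithm 1 were chosen for the proof, and we make no empirical claim about them. For tests we have proved only the upper bound. The exact trade-offs for regression losses and for more than two models remain open.
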